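# How Fast Does a Weaker Player's Gain Converge? Adaptive Play in Long Win–Draw–Loss Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a match of $N$ games, Player 1 picks before each game one of finitely many styles. Each style has fixed win, draw and loss probabilities, and none is favorable to her. Her optimal gain $g_N^\star$ is the largest expected sign of the final score. For two styles with a strictly losing offense, Anselmi and Gaujal found the limit of $g_N^\star$. We find the next term, for any finite set of styles.

If all styles are strictly losing and one of them can win a game, $1+g_N^\star$ is equivalent to a constant times either $\rho^NN^{-1/2}$ or $\rho^N$. Both $\rho$ and the criterion separating the two cases are explicit. If some style is fair and none forces a draw, $g_N^\star=\gamma+\kappa N^{-1/2}+o(N^{-1/2})$ with $\gamma$ explicit. If some style forces a draw, the gain is either identically zero, or its distance to the limit is equivalent to a constant times $\rho_b^NN^{-3/2}$ (with $\rho_b$ explicit) or $N^{-1/2}$. When a style has no draws, the constants may depend on the parity of $N$.

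## 1. Introduction

### 1.1. A long match between two chess players

We return to the chess players of Anselmi and Gaujal [1]. Player 1 has two styles:

- With (O), she wins, draws and loses with probabilities $0.45$, $0$ and $0.55$.
- With (D), these probabilities are $0.10$, $0.75$ and $0.15$.

By reacting to the score she is the favorite over two games. Over $N$ games, however, her chance of not losing the match tends to zero [1].

> *How quickly does this chance vanish, and is it still worth watching the score?*

With (O) alone it has order $\rho_O^N/\sqrt N$, where $\rho_O\approx0.99499$. With (D) alone it has order $\rho_D^N/\sqrt N$, where $\rho_D\approx0.99495$. We show that under optimal play it has order
$$(223/224)^N,\qquad 223/224\approx0.99554,$$
with no polynomial factor. Every schedule of styles fixed before the match is worse by a factor of order at least $\sqrt N$.

### 1.2. Model and addressed problem

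Player 1 has a finite set $\mathcal A$ of distinct styles. Under style $a$ she wins, draws or loses the next game with probabilities $(w_a,d_a,\ell_a)$, independently of the past. The score $X_n$ is her number of wins minus her number of losses after $n$ games. The optimal gain is
$$g_N^\star=\max_\pi \mathbb E_\pi[\operatorname{sign}(X_N)\mid X_0=0],\qquad \operatorname{sign}(0)=0,$$
where $\pi$ ranges over adaptive policies. The model of [1] has two styles.

**Definition 1.** A style is *losing* if $w_a<\ell_a$, *fair* if $w_a=\ell_a>0$, and *safe* if $d_a=1$.

**Definition 2.** Player 1 is *weak* if $w_a\le \ell_a$ for all $a$.

Player 1 is weak throughout the paper. Theorem 3 of [1] assumes that (O) is losing. It states that $g_N^\star$ tends to $-1$, to $0$, or to $0\vee(2w_O/\ell_O-1)$, according as (D) is losing, fair or safe. We ask for the precise behavior of $g_N^\star$ around its limit.

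### 1.3. Contribution

Our main result, Theorem 1, sharpens all three cases and covers every weak player with finitely many styles.

- When all styles are losing, we give an asymptotic equivalent of $1+g_N^\star$. The classical factor $N^{-1/2}$ disappears exactly when several styles attain a certain min–max.
- When some style is fair and none is safe, we identify the coefficient of $N^{-1/2}$ in $g_N^\star$. Several fair styles are allowed, together with arbitrary losing ones. With two fair styles, a case outside Theorem 3 of [1], the limit lies strictly between $0$ and $1$.
- When a safe style is available, we give an equivalent of the distance to the limit, unless that distance is zero. We also correct the finite-horizon identity in Theorem 3(iii) of [1] (Proposition 1).

The limits, exponential rates and powers of $N$ are explicit. The constants are in general monotone limits or convergent series built from the Bellman recursion. With several fair styles, we do not exclude that the coefficient of $N^{-1/2}$ vanishes for some parameters.

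The proofs use exponential tilting, couplings and comparison functions for the Bellman equation.

## 2. Related Work

Choosing between timid and bold play in a chess match is a textbook control problem [4], which [1] relates to Parrondo's paradox [8]. For one losing style, the order $\rho^NN^{-1/2}$ is the Bahadur–Rao theorem [3], whose tilting method we use. Under control, exponential rates are usually found by duality with risk-sensitive problems [17], and our rate $\rho$ is the one this duality suggests. What we add is the prefactor and the existence of the constant.

When all styles are fair, only the variance is controlled. The diffusion version goes back to McNamara [12], and the discrete version falls under Peng's central limit theorem [15]. The profile $\Psi$ used below, and hence the limit $\gamma$ in that case, are known; see Peng and Zhou [16, Theorem 2]. Error bounds such as Krylov's [10] concern continuous payoffs and do not give a correction term. Local estimates are delicate, since a controlled martingale can be at the origin with probability much larger than $N^{-1/2}$ [6]. Armstrong and Zeitouni [2] determine the corresponding maximal probability up to constant factors. Our barrier in Lemma 4 borrows their use of a corrector with exponential tails, and the summable shift of Fife and McLeod [5].

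For the fixed policy that uses one style on each half-line, the score is an oscillating random walk. Peigné, Pham and Vo [14] prove local limit theorems for such walks, and a tilt determined jointly by two Laplace transforms also appears there. Our results concern the optimal policy, which depends on the time left and is in general not known explicitly.

## 3. Random walks, flat functions, and tracking

Write $\nabla f(x)=f(x+1)-f(x)$ and $\Delta f(x)=\nabla f(x)-\nabla f(x-1)$. Norms are taken over $\mathbb Z$. The positive constants $C$ and $\theta$ may change from line to line.

A *kernel* is an operator $Kf(x)=wf(x+1)+df(x)+\ell f(x-1)$ with nonnegative weights and positive *mass* $w+d+\ell$. If the mass is $1$, its *mean* is $w-\ell$, and
$$Kf=f+\ell\,\Delta f+(w-\ell)\nabla f. \tag{1}$$

### 3.1. The oscillating walk

Fix $0<\beta\le\alpha\le\frac12$. Put $\sigma(y)=\alpha$ for real $y\le0$ and $\sigma(y)=\beta$ for $y>0$. Let $Pf=f+\sigma\Delta f$ on $\mathbb Z$. This chain has period $\nu=2$ if $\beta=\frac12$, and $\nu=1$ otherwise. The *class* of $(n,x)$ is $n+x$ modulo $\nu$, and all congruences are modulo $\nu$. Set
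$$\langle f\rangle_{n,c}=\sum_{x:\ n+x\equiv c}\frac{f(x)}{\sigma(x)}.$$
The following facts are standard.

**Lemma 1.** *For $f\in\ell^1(\mathbb Z)$:*

(a) $\langle Pf\rangle_{n+1,c}=\langle f\rangle_{n,c}$ *and* $\|P^nf\|_1\le C\|f\|_1$;

(b) $\|P^nf\|_\infty\le C\|f\|_1/\sqrt{n+1}$;

(c) $\limsup_n\|(P^nf)^+\|_1\le C\sum_c(\langle f\rangle_{0,c})^+$.

*Proof.* The chain $Y$ is reversible for the measure $1/\sigma$, which gives (a). It is a martingale with steps at most $1$, so
$$2\sigma(x)\sum_{j<n}P^j(x,x)=\mathbb E_x|Y_n-x|\le\sqrt n .$$
By reversibility $P^{2j}(x,x)$ is nonincreasing in $j$, so it is at most $C/\sqrt{j+1}$. Cauchy–Schwarz extends this bound to $P^{2j}(x,y)$, and one more step extends it to odd times. This proves (b).

Orey's theorem [13] says that $\|P^n(x,\cdot)-P^n(y,\cdot)\|_1\to0$ for an irreducible, aperiodic, recurrent chain. Our chain is a delayed simple random walk, hence recurrent. So this convergence holds for $x\equiv y$; when $\nu=2$, apply the theorem to $P^2$. By dominated convergence,
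$$\frac{P^nf}{\sigma}=\sum_y\frac{f(y)}{\sigma(y)}P^n(y,\cdot)=\sum_{c=0}^{\nu-1}\langle f\rangle_{0,c}P^n(c,\cdot)+o(1)\quad\text{in }\ell^1,$$
which gives (c). ∎

When $\alpha=\beta$, the local limit theorem gives, for $f\in\ell^1$,
$$P^nf(0)=\frac{\nu}{\sqrt{4\pi\alpha n}}\sum_{x\equiv n}f(x)+o(n^{-1/2}). \tag{2}$$

### 3.2. Flat functions and tracking a line

Call a positive function $f$ *$\lambda$-flat* if $e^{-\lambda}\le f(x+1)/f(x)\le e^\lambda$ for all $x$. Kernels preserve this property and commute with $\nabla$.

**Lemma 2.** *Let $K$ have mass $1$, and let $\lambda$ be small enough, depending only on $K$ and $K'$.*

(a) *If $K'$ has mass less than $1$ and $f$ is $\lambda$-flat, then $K'f\le Kf$.*

(b) *If $K'$ has mass $1$ and a larger mean than $K$, and $\nabla f$ or $-\nabla f$ is $\lambda$-flat, then $K'f-Kf$ has the sign of $\nabla f$.*

*Proof.* If $K'$ has mass $m$, then $K'f\le me^\lambda f\le me^{2\lambda}Kf$, which gives (a). For (b), use (1) and $|\Delta f|\le(e^\lambda-1)|\nabla f|$. ∎

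The next lemma is a drift estimate of Hajek's type [7].

**Lemma 3.** *Consider two kernels of mass $1$ with means $\mu_-<\mu_+$, a compact interval $J\subset(\mu_-,\mu_+)$, and $\varepsilon>0$. There is an integer $L$ such that, whenever $(y-x)/j\in J$, some adaptive choice between the two kernels gives $\mathbb P_x(|X_j-y|>L)\le\varepsilon$.*

*Proof.* Let $D_i=X_i-x-i(y-x)/j$. Use the mean $\mu_+$ if $D_i<0$, and $\mu_-$ otherwise. The increments of $D$ are bounded by $2$. When $|D_i|\ge2$, the drift of $|D_i|$ is at most $-\eta$, for some $\eta>0$ depending on $J$. For small $\theta$,
$$\mathbb E e^{\theta|D_{i+1}|}\le(1-\theta\eta/2)\,\mathbb Ee^{\theta|D_i|}+e^{4\theta}.$$
So $\mathbb Ee^{\theta|D_j|}$ is bounded uniformly, and Markov's inequality concludes. ∎

## 4. Beyond the limit: optimal policies and sharp rates

### 4.1. Computing the optimal gain

Let $K_a$ be the kernel of style $a$, and let $U_n(x)$ be the optimal value at score $x$ with $n$ games left. Then
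$$U_0=\operatorname{sign},\qquad U_{n+1}=TU_n:=\max_aK_aU_n,\qquad g_N^\star=U_N(0). \tag{3}$$
Any maximum of kernels is monotone, subadditive and translation invariant. In particular, $U_n$ is nondecreasing in $x$.

If fair styles exist, let $\alpha$ and $\beta$ be the largest and smallest $w_a$ among them, and put
$$\gamma=\frac{\sqrt\alpha-\sqrt\beta}{\sqrt\alpha+\sqrt\beta}.$$

Let $r$ be the maximum of $w_a/\ell_a$ over the non-safe styles, with $r=0$ if there are none. If $r>0$, let $b$ be the style of ratio $r$ with the largest win probability. The other styles of ratio $r$, and the safe style, have kernels $sK_b+(1-s)\mathrm{Id}$ with $0\le s<1$. We call them *slowdowns* of $b$.

### 4.2. Finite-horizon properties

**Proposition 1.** *Suppose that some style is safe and $r>0$. Let $T'$ be the maximum of $K_a$ over the styles that are not slowdowns of $b$. Then $U_n(x)=1$ for $x\ge1$, and*
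$$U_{n+1}=\operatorname{sign}\vee\, T'U_n. \tag{4}$$

*Proof.* We have $U_{n+1}=U_n\vee T'U_n$. Thus $U_n$ and $T'U_n$ are nondecreasing in $n$, and both claims follow by induction. ∎

With (O) and a safe (D), it is therefore optimal to attack when behind and to defend when ahead. At a tie with $n$ games left, one attacks if and only if $g_n^\star>0$.

Theorem 3(iii) of [1] asserts that $g_N^\star=0\vee\max_{n\le N}g_n^{(\mathrm{cat}+)}$. Here (cat+) attacks until it leads, except that it accepts a tie before the last game. This identity fails in general. For (O) $=(\frac38,0,\frac58)$, (4) gives
$$U_2(0)=0,\qquad U_2(-2)=-\tfrac{55}{64},\qquad U_3(-1)=-\tfrac{275}{512},\qquad g_4^\star=\tfrac{161}{4096}.$$
The gains of (cat+) for $n=1,\dots,4$ are $0,-\frac1{64},-\frac1{64},\frac{146}{4096}$. The limit stated in [1] is not affected.

**Proposition 2.** *If all styles are fair and $\alpha+\beta\le\frac12$, then $U_n=P^n\operatorname{sign}$ for every $n$.*

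*Proof.* Put $V_n=P^n\operatorname{sign}$ and $F(x)=\sum_{n\ge0}s^{n+1}\sigma(x)\Delta V_n(x)$. By (3), it suffices to show that the coefficients of $F(x)$ are nonnegative for $x\le0$ and nonpositive for $x\ge1$. For $0<s<1$, $F$ is the unique bounded solution of $F=s(PF+\alpha\mathbf 1_{\{-1\}}-\beta\mathbf 1_{\{1\}})$.

Let $G_{u,v}$ be the power series solving $G=s(u+vG+uG^2)$. It satisfies
$$\Big(\frac{1+G}{1-G}\Big)^2=\frac{1-(v-2u)s}{1-(v+2u)s}.$$
Take $A=G_{\alpha,1-2\alpha}$, $B=G_{\beta,1-2\beta}$ and $H=G_{\alpha-\beta,1-2\alpha-2\beta}$. The identity gives $H=(A-B)/(1-AB)$. Substitution then shows that, for $x\ge1$,
$$F(0)=AH,\qquad F(-x)=A^x(1+AH),\qquad F(x)=-B^{x-1}(A-H).$$
For $u,v\ge0$, the coefficients of $G_{u,v}$ are nonnegative and nondecreasing in $u$ and $v$. Hence $0\le H\le A$ coefficientwise, and the signs are as required. ∎

In general the optimal policy is not explicit, and we need an upper bound on $U_n$. Assume that a fair style exists, and define
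$$\psi(z)=\frac{2e^{-z^2/(4\sigma(z))}}{\sqrt\pi(\sqrt\alpha+\sqrt\beta)},\qquad \Psi(z)=-1+\int_{-\infty}^z\psi,\qquad \Psi_t(y)=\Psi(y/\sqrt t).$$
Then $\Psi(0)=\gamma$, $\Psi(+\infty)=1$ and $\sigma\Psi''=-z\psi/2$. For $t\ge1$, real $y$ and $z=y/\sqrt t$, Taylor's formula gives
$$\Psi_{t+1}(y)-\Psi_t(y)=t^{-1}\sigma(z)\Psi''(z)+O(t^{-2}e^{-|z|}), \tag{5}$$
$$\Delta\Psi_t(y)=t^{-1}\Psi''(z)+O\big(t^{-2}e^{-|z|}+t^{-3/2}(1-|y|)^+\big). \tag{6}$$
The last term comes from the jump of $\Psi'''$ at $0$. Subtracting a multiple of $f(y)=(y^+)^3$ removes the jump, and $\Delta f-f''=((1-|y|)^+)^3$.

For a fair style $a$ we have $w_a\Psi''\le\sigma\Psi''$. Hence, for some $C_0>0$,
$$K_a\Psi_t(y)-\Psi_{t+1}(y)\le C_0\big(t^{-2}e^{-|z|}+t^{-3/2}(1-|y|)^+\big). \tag{7}$$

**Lemma 4.** *If some style is fair and none is safe, then for all $n\ge1$ and $x\in\mathbb Z$,*
$$U_n(x)\le\Psi_n(x)+Cn^{-1/2}e^{-\theta|x|/\sqrt n}.$$

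*Proof.* Set $h_t(y)=t^{-1}e^{-|z|}$, $W_t=\Psi_t+Ah_t$ and $\delta_t=Bt^{-3/2}$, where $A=C_0/\beta$ and $B=8A/\min_{|z|\le32}\psi$. We claim that, for all $t$ beyond some integer $t_0$ and all styles $a$,
$$K_aW_t(y)\le W_{t+1}(y+\delta_t)\quad\text{whenever}\quad W_{t+1}(y+\delta_t)<1. \tag{8}$$

*Fair styles.* For large $t$,
$$\frac{h_{t+1}(y+\delta_t)}{h_t(y)}\ge\frac t{t+1}e^{-B/t^2}e^{|z|/(4t)}\ge1+\frac{|z|/8-2}{t},$$
$$\Delta h_t(y)\le 2t^{-1}h_t(y)-2t^{-3/2}(1-|y|)^+,$$
$$\Psi_{t+1}(y+\delta_t)-\Psi_{t+1}(y)\ge\tfrac B2t^{-2}\psi(z)\mathbf 1_{|z|\le32}.$$
The negative term in the second line is due to the corner of $h_t$ at $0$. Using (7) and $\beta\le w_a\le\frac12$, we bound $K_aW_t(y)-W_{t+1}(y+\delta_t)$ by
$$t^{-2}e^{-|z|}\big(C_0+A(3-|z|/8)\big)+(C_0-2\beta A)t^{-3/2}(1-|y|)^+-\tfrac B2t^{-2}\psi(z)\mathbf 1_{|z|\le32}.$$
This is nonpositive by the choice of $A$ and $B$.

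*Losing styles.* Compare with a fair style through (1). It suffices to show that $\nabla W_t>0$ and $\Delta W_t=o(\nabla W_t)$ as $t\to\infty$, uniformly over the $y$ in (8). We use that, for $|z|\le\log t$,
$$\nabla\Psi_t\sim t^{-1/2}\psi(z),\qquad \Delta\Psi_t=o(\nabla\Psi_t).$$

If $y\le-1$, then $\nabla h_t\ge t^{-1/2}h_t$ and $|\Delta h_t|\le2h_t/t$. If moreover $z<-\log t$, then $|\Delta\Psi_t|\le Ct^{-1}e^{-2|z|}\le Ch_t/t$. This settles $y\le-1$.

If $y>-1$, then $|\nabla h_t|+|\Delta h_t|\le Ct^{-1/2}h_t$. So it is enough that $z\le\log t$ and $h_t(y)=o(\psi(z))$. Both are clear for $z\le(\log t)^{1/4}$. Otherwise put $z'=(y+\delta_t)/\sqrt{t+1}$. The condition in (8) gives
$$\frac{Ae^{-z'}}{t+1}<1-\Psi(z')\le\frac{2\beta\psi(z')}{z'}.$$
This forces $z'=O(\sqrt{\log t})$. Then $z-z'=O(t^{-1/2})$ and $h_t(y)=O(\psi(z)/z)$, which proves (8).

Choose $s$ such that $W_{t_0}\ge1$ on $[s,\infty)$, and let $s_t=s+\sum_{t_0\le j<t}\delta_j$. The function $\bar U_t(x)=\min\{1,W_t(x+s_t)\}$ satisfies $\bar U_{t_0}\ge\operatorname{sign}$ and, by (8), $T\bar U_t\le\bar U_{t+1}$. Hence $U_n\le\bar U_{n+t_0}$. Since $s_t$ is bounded, the mean value theorem gives the lemma. ∎

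### 4.3. Asymptotics

If no style can win a game, then $1+g_N^\star=(\max_ad_a)^N$. Suppose instead that all styles are losing and some $w_a$ is positive. Define
$$M_a(s)=w_as+d_a+\ell_a/s,\qquad \rho=\min_{s>0}\max_aM_a(s).$$
The function $\max_aM_a$ is strictly convex and tends to infinity with $s$. At $s=1$ it equals $1$ and has a negative right derivative. So it has a unique minimizer $\zeta>1$, and $\rho<1$. Call $a$ *active* if $M_a(\zeta)=\rho$.

Below, $\kappa_N$ denotes a number that depends only on the styles and on the parity of $N$.

**Theorem 1.** *Consider a weak player with finitely many styles.*

(i) *Suppose that all styles are losing and some $w_a$ is positive.*

- (a) *If exactly one style is active, then $1+g_N^\star\sim\kappa_N\,\rho^NN^{-1/2}$ with $\kappa_N>0$.*
- (b) *If several styles are active, then $1+g_N^\star\sim\kappa\,\rho^N$ with a constant $\kappa>0$. The best plan fixed in advance has gain $-1+O(\rho^NN^{-1/2})$.*

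(ii) *Suppose that some style is fair and none is safe. Then*
$$g_N^\star=\gamma+\kappa_NN^{-1/2}+o(N^{-1/2}).$$
*If there is only one fair style, then $\gamma=0$, and for each parity either $\kappa_N>0$ or $g_N^\star=0$ for all $N$ of that parity.*

(iii) *Suppose that some style is safe.*

- (a) *If $r\le\frac12$, then $g_N^\star=0$ for all $N$.*
- (b) *If $\frac12<r<1$, then $2r-1-g_N^\star\sim\kappa_N\,\rho_b^NN^{-3/2}$, with $\rho_b=d_b+2\sqrt{w_b\ell_b}$ and $\kappa_N>0$.*
- (c) *If $r=1$, then $1-g_N^\star\sim2/\sqrt{\pi w_bN}$.*

*Parity can matter only if the active style has no draws in* (i)(a)*, if $\beta=\frac12$ in* (ii)*, or if $d_b=0$ in* (iii)(b).

*Proof.* **(i).** Let $\tilde K_a$ have weights $(w_a\zeta,\,d_a,\,\ell_a/\zeta)/\rho$, and put $\tilde T=\max_a\tilde K_a$. Then
$$u_n(x):=\rho^{-n}\zeta^{-x}(1+U_n(x))$$
satisfies $u_{n+1}=\tilde Tu_n$ and $1+g_N^\star=\rho^Nu_N(0)$. The function $u_0$ is nonnegative, summable, and positive on $x\ge0$.

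Active kernels have mass $1$. The others have mass at most $1-\eta$ for some $\eta>0$, and we read the missing mass as killing. Let $\mu_-\le\mu_+$ be the extreme means of the active kernels. These means are the numbers $\zeta M_a'(\zeta)/\rho$, so minimality of $\zeta$ gives $\mu_-\le0\le\mu_+$.

**(i)(a).** The active kernel has mean zero. It is therefore the kernel $P$ of Section 3.1 with $\alpha=\beta=w_a\zeta/\rho$.

Let $\phi(x)=e^{-\lambda|x|}$ with $\lambda$ small. A nonzero summable $f\ge0$ lies below the $\lambda$-flat function $f*\phi$. Lemma 2(a) gives $\tilde T^nf\le P^n(f*\phi)$, and so
$$\|\tilde T^nf\|_1\le C\|f\|_1,\qquad\|\tilde T^nf\|_\infty\le C\|f\|_1/\sqrt{n+1}. \tag{9}$$
Since $u_{n+1}\ge Pu_n$, the masses $m_n(c)=\sum_{n+x\equiv c}u_n(x)$ increase to limits $m(c)$. These are positive, and finite by (9). We prove the claim with
$$\kappa_N=\nu\,m(N)/\sqrt{4\pi\alpha}. \tag{10}$$
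The lower bound follows from $u_N\ge P^{N-k}u_k$ and (2), letting $N\to\infty$ and then $k\to\infty$.

For the upper bound, write $\tilde K_a(j)$ for the weight of step $j$. Summing $u_{n+1}\ge\tilde K_au_n$ over a class and letting $n\to\infty$ gives
$$m(c+1)\ge\sum_j\tilde K_a(j)\,m(c+j).$$
Fix $\varepsilon>0$, and set $G_n=P^n\phi/\|\phi\|_1$ and $\bar u_n(x)=\nu(m(n+x)+\varepsilon)G_n(x)$. Then $P\bar u_n=\bar u_{n+1}$. For inactive $a$, flatness gives
$$\tilde K_a\bar u_n(x)\le\nu e^{2\lambda}\big(m(n+1+x)+(1-\eta)\varepsilon\big)G_{n+1}(x).$$
So $\tilde T\bar u_n=\bar u_{n+1}$ if $\lambda$ is small in terms of $\varepsilon$. The class masses of $G_n$ do not depend on $n$ and tend to $1/\nu$ as $\lambda\to0$. We may thus also assume that the mass of $\bar u_n$ on class $c$ lies in $[m(c),m(c)+2\varepsilon]$.

For $k<n$,
$$(u_n-\bar u_n)^+\le(u_n-P^{n-k}u_k)+\big(P^{n-k}(u_k-\bar u_k)\big)^+.$$
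The first term has $\ell^1$ norm at most $\sum_c(m(c)-m_k(c))$. The second tends to $0$ in $\ell^1$ by Lemma 1(c). Hence $\|(u_n-\bar u_n)^+\|_1\to0$. Taking $n=\lfloor N/2\rfloor$, subadditivity and (9) give
$$u_N(0)\le P^N\bar u_0(0)+o(N^{-1/2}).$$
Apply (2) and let $\varepsilon\to0$.

**(i)(b).** For distinct active styles $a,a'$, the function $s(M_a(s)-M_{a'}(s))$ is a nonzero polynomial of degree at most two with roots $1$ and $\zeta$. The root $\zeta$ is simple, so active kernels have distinct means and $\mu_-<\mu_+$. At most one active style has no draws, since otherwise the polynomial would be a multiple of $s^2-1$. Finally, every active style has $0<\ell_a<1$, because $\rho>1/\zeta$.

The norms $\|u_n\|_\infty$ decrease to a limit $S$. We prove the claim with
$$\kappa=S\ \text{ if }\mu_-<0<\mu_+,\qquad \kappa=S/2\ \text{ otherwise}. \tag{11}$$

*Step 1: $\|\nabla u_N\|_\infty\to0$.* We adapt Ornstein's coupling [11]. Run an optimal policy for the killed walk $X$ from $x$. Let $X'$ start from $x'=x\pm1$ and use the same styles as $X$.

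Until the walks meet, couple an active style with draws as follows. Each of the step pairs $(0,-1)$ and $(-1,0)$ has probability $\min\{\tilde K_a(0),\tilde K_a(-1)\}$, and otherwise the steps agree. In all other situations the steps and the killing agree. Then
$$u_N(x)-u_N(x')\le\mathbb E[u_0(X_N);\ \text{alive},\ X_N\ne X_N'].$$

Let $Z$ count the rounds that do not use the active style without draws; if there is no such style, all rounds count. Before the meeting, each counted round kills the walks or moves $X-X'$ with conditional probability at least some $\eta_0>0$. Observed at its moves, $X-X'$ is a simple random walk. For any $j\ge1$, the event $\{Z\ge k\}$ therefore contributes at most
$$\|u_0\|_\infty\big(Cj^{-1/2}+\mathbb P(\mathrm{Bin}(k,\eta_0)<j)\big).$$

On $\{Z<k\}$, with $k\le N$, a surviving $X_N$ is within $2k$ of $x$ plus a sum of $N$ independent steps of the active kernel without draws. The point probabilities of that sum are $O(N^{-1/2})$, and $u_0\in\ell^1$. So this event contributes $O(k/\sqrt N)$. Let $N$, $k$ and $j$ tend to infinity in this order.

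*Step 2: $S>0$, and for every compact interval $J\subset(\mu_-,\mu_+)$ of positive length,*
$$\liminf_{k\to\infty}\ \min_{x:\,-x/k\in J}u_k(x)\ge S. \tag{12}$$
Take $L$ from Lemma 3 for $\varepsilon$ and a slightly larger interval. By Step 1, there are $n$ and $y$ such that $u_n\ge S-\varepsilon$ on $[y-L,y+L]$. For large $k$, steering from $x$ towards $y$ in $k-n$ steps gives $u_k(x)\ge(1-\varepsilon)(S-\varepsilon)$. This proves (12). The same steering with $\varepsilon=\frac12$, $n=0$ and $y=L$ gives $S\ge\frac12\min_{[0,2L]}u_0>0$.

If $\mu_-<0<\mu_+$, then (12) yields $u_N(0)\to S$.

*Step 3: the boundary case.* Suppose $\mu_-=0$; the case $\mu_+=0$ is its mirror image. Let $P$ be the centered active kernel.

Fix $\delta\in(0,1)$ and let $k=\lceil2\sqrt N/(\delta\mu_+)\rceil$. By (12), $u_k\ge S-o(1)$ on $[-\sqrt N/\delta,-\delta\sqrt N]$. Use $u_N\ge P^{N-k}u_k$ and the central limit theorem, then let $\delta\to0$. This gives $\liminf u_N(0)\ge S/2$.

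Conversely, let $F(x)=1/(1+e^{\lambda(x-L)})$. Both $F$ and $-\nabla F$ are $\lambda$-flat, and the other active kernels have positive means. So Lemma 2 gives $\tilde T^jF=P^jF$ for small $\lambda$. Given $n$ and $\varepsilon$, we have $u_n\le(\|u_n\|_\infty+\varepsilon)F+\varepsilon$ for large $L$. Since $P^jF(0)\to\frac12$, we obtain $\limsup u_N(0)\le S/2$.

Finally, a plan fixed in advance uses some style $j\ge N/|\mathcal A|$ times. The entries of $\tilde K_a^j$ are $O(j^{-1/2})$ if $a$ is active, and exponentially small otherwise. Since kernels commute and $u_0\in\ell^1$, the plan has gain $-1+O(\rho^NN^{-1/2})$.

**(ii).** Let $P$ be the oscillating walk of the two extreme fair styles. The function $R_n=U_{n+1}-PU_n$ is nonnegative and finitely supported. We first show that $U_n$ is close in $\ell^1$ to a shift of $\Psi_n$, and then deduce a pointwise estimate.

*Step 1: the shift.* For a family $\xi=(\xi_c)$ indexed by the classes, set
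$$\Phi_n^\xi(x)=\Psi_n(x+\xi_{n+x}),\qquad E_n=\Phi_{n+1}^\xi-P\Phi_n^\xi,\qquad v_n=U_n-\Phi_n^\xi.$$
Then $v_{n+1}=Pv_n+R_n-E_n$. By (5) and (6), $\|E_n\|_1=O(n^{-3/2})$. Indeed, $\sigma(x)\neq\sigma(x+\xi_c)$ only at boundedly many sites, and there $\Psi''(z)=O(n^{-1/2})$.

Take first $\xi=0$. Lemma 4 bounds $\langle v_n\rangle_{n,c}$ from above, so Lemma 1(a) gives $\sum_n\|R_n\|_1<\infty$. Since $\Delta\operatorname{sign}$ sums to zero on each class,
$$\langle U_n-\operatorname{sign}\rangle_{n,c}=\sum_{j<n}\langle R_j\rangle_{j+1,c}\ \uparrow\ I_c<\infty. \tag{13}$$

For general $\xi$, we have
$$\langle\Phi_n^\xi-\operatorname{sign}\rangle_{n,c}\to\frac{2\xi_c}{\nu\sqrt{\alpha\beta}}+\frac1{\sqrt{\alpha\beta}}-\frac1\alpha .$$
The first term comes from a Riemann sum for $\int\psi/\sigma=2/\sqrt{\alpha\beta}$. The rest is the limit for $\xi=0$, which vanishes by oddness when $\nu=2$. When $\nu=1$, apply the trapezoidal rule on each half-line. The integrals cancel, because $\int_{-\infty}^0(1+\Psi)=2\alpha\psi(0)$ and $\int_0^\infty(1-\Psi)=2\beta\psi(0)$. What remains is
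$$\frac{1+\gamma}{2\alpha}+\frac{1-\gamma}{2\beta}-\frac1\alpha=\frac1{\sqrt{\alpha\beta}}-\frac1\alpha.$$

From now on choose $\xi$ so that $\langle v_n\rangle_{n,c}\to0$ for each $c$. Then $\Phi_N^\xi(0)=\gamma+\kappa_NN^{-1/2}+o(N^{-1/2})$, where
$$\kappa_N=\psi(0)\,\xi_N=\frac{\nu\sqrt{\alpha\beta}\,I_{N\bmod\nu}-1+\sqrt{\beta/\alpha}}{\sqrt\pi(\sqrt\alpha+\sqrt\beta)}. \tag{14}$$
It remains to show that $v_N(0)=o(N^{-1/2})$.

*Step 2: the lower bound.* For $1\le k<n$,
$$v_n=P^{n-k}v_k-\sum_{j=k}^{n-1}P^{n-1-j}E_j+H_n,\qquad H_n:=\sum_{j=k}^{n-1}P^{n-1-j}R_j.$$
Let $n\to\infty$ and then $k\to\infty$. Lemma 1(a), and Lemma 1(c) applied to $\pm v_k$, give $\|v_n\|_1\to0$.

Now take $k=\lfloor N/4\rfloor$. By Lemma 1(a) and (b), uniformly for $N/2\le n\le N$,
$$\|v_n-H_n\|_\infty=o(N^{-1/2}),\qquad H_{n+1}\ge PH_n\ge0,\qquad\|H_N\|_1=o(1). \tag{15}$$
In particular, $\liminf\sqrt N\,v_N(0)\ge0$.

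*Step 3: an approximate supersolution.* For $|x|\le10\sqrt n$ and $c\equiv n+x$, Taylor's formula gives
$$K_a\Phi_n^\xi(x)-\Phi_{n+1}^\xi(x)=n^{-1/2}\psi(x/\sqrt n)\,D_{a,c}(\xi)+O(1/n),$$
where $D_{a,c}(\xi)=w_a-\ell_a+d_a(\xi_c-\xi_{c+1})$. By (3), the left side is at most $(v_{n+1}-K_av_n)(x)$. Sum over the $|x|\le\sqrt n$ of class $c$ and use $\|v_n\|_1\to0$. This shows that $D_{a,c}(\xi)\le0$.

Fix $\delta\in(0,1)$ and put $\Phi_n'=\Phi_n^{(1-\delta)\xi}$. For losing styles, the same expansion applies to $\Phi'$, and $D_{a,c}((1-\delta)\xi)\le\delta(w_a-\ell_a)<0$. For fair styles we use (7); when $\nu=2$, the only fair style has no draws, so it preserves classes. Hence, for large $n$,
$$T\Phi'_n\le\Phi'_{n+1}+Cn^{-3/2}\ \text{ on }|x|\le10\sqrt n,\qquad\|\Phi_n'-\Phi_n^\xi\|_\infty\le C\delta n^{-1/2}. \tag{16}$$
Here and in the rest of (ii), $C$ does not depend on $\delta$.

*Step 4: two walls on which $H$ is small.* Let $L=\lfloor\delta\sqrt N\rfloor$ and $m=\lfloor N/2\rfloor$. Some $y\in[2L,3L]$ satisfies $H_N(y)+H_N(y+1)\le2\|H_N\|_1/L$. Run the symmetric walk $Y$ of parameter $\beta$ from $y$. By (15),
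$$H_{N-j}(Y_j)+H_{N-j}(Y_j+1),\qquad j\le m,$$
is a nonnegative supermartingale until $Y$ leaves $[L,4L]$.

By Donsker's theorem, for large $N$ the walk stays in $[L,4L]$ up to time $m$ with probability at least some $p_\delta>0$. By the maximal inequality, the stopped supermartingale exceeds $4\|H_N\|_1/(Lp_\delta)$ with probability at most $p_\delta/2$. So there is a deterministic path $(y_j^+)_{j\le m}$ in $[L,4L]$, with steps at most $1$, such that
$$H_{N-j}=o(N^{-1/2})\quad\text{at }y_j^+\text{ and }y_j^++1,\text{ uniformly in }j\le m.$$
The walk of parameter $\alpha$ similarly gives a path $(y_j^-)$ in $[-4L,-L]$, with the same property at $y_j^-$ and $y_j^--1$.

*Step 5: the upper bound.* Let $X$ follow an optimal policy from $0$. Let $\tau$ be the first $j$ with $X_j\notin(y_j^-,y_j^+)$, or $m$ if there is none earlier. The differences $X_j-y_j^\pm$ change by at most $2$ per step, so $X$ cannot jump over a wall of width two. By (15), $v_{N-\tau}(X_\tau)=o(N^{-1/2})$ uniformly on $\{\tau<m\}$. On $\{\tau=m\}$, Lemma 4 gives $v_{N-\tau}(X_\tau)\le CN^{-1/2}$.

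No style has positive mean. So before $\tau$, the drift of $(4L-X_j)^2$ is at least $\min_a(w_a+\ell_a)>0$. Therefore $\mathbb E\tau\le C\delta^2N$ and $\mathbb P(\tau=m)\le C\delta^2$.

The process $U_{N-j}(X_j)$ is a martingale. Optional stopping and (16) give
$$v_N(0)\le\mathbb E\,v_{N-\tau}(X_\tau)+CN^{-3/2}\,\mathbb E\tau+C\delta N^{-1/2}\le(C\delta+o(1))N^{-1/2}.$$
Letting $\delta\to0$ proves the expansion.

If $\alpha=\beta$, then $\kappa_N$ is a positive multiple of $I_c$, where $c\equiv N$. If $I_c=0$, then (13) shows that $R_j(x)=0$ whenever $j+1+x\equiv c$. In that case $g_N^\star=P^N\operatorname{sign}(0)=0$.

**(iii)(a).** The function $f(x)=\min\{1,2^x-1\}$ satisfies $f\ge\operatorname{sign}$. It also satisfies $Tf\le f$, because $2w_a\le\ell_a$ for all $a$. So $g_N^\star\le f(0)=0$, and the safe style attains $0$.

**(iii)(b).** For $\frac12<r\le1$ we use the distance $y=1-x$ to the lead. Put $Y_n(y)=2r^y-1-U_n(1-y)$ for $y\ge0$. Then $Y_n(0)=0$ and $Y_N(1)=2r-1-g_N^\star$. Let $\hat K_a$ be the reflected kernel, with weights $(\ell_a,d_a,w_a)$, killed at $y=0$. For $y\ge1$,
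$$Y_{n+1}(y)=\min_a\{\hat K_aY_n(y)+\Gamma_ar^y\},\qquad\Gamma_a=2(1-r)(\ell_a-w_a/r)\ge0. \tag{17}$$

Assume now $r<1$. Then $\Gamma_a=0$ only for $b$ and its slowdowns. Let $Z_0(y)=r^y$ for $y\ge1$, and $Z_n=\hat K_b^nZ_0$. Since $\hat K_bZ_0\le Z_0$, the sequence $Z_n$ is nonincreasing. Take $\varepsilon>0$ smaller than $2r-1$ and than every positive $\Gamma_a$. Induction in (17) gives
$$\varepsilon Z_n\le Y_n\le2Z_n. \tag{18}$$

Let $P$ be the symmetric walk of parameter $\alpha=\sqrt{w_b\ell_b}/\rho_b$, and let $Q$ be this walk killed at $0$. Then $\hat K_b(r^{y/2}f)=\rho_b\,r^{y/2}Qf$. Define
$$\tilde Y_n=\rho_b^{-n}r^{-y/2}Y_n,\qquad\tilde Z_n=\rho_b^{-n}r^{-y/2}Z_n,\qquad D_n=Q\tilde Y_n-\tilde Y_{n+1}.$$
We have $\tilde Z_n=Q^n\tilde Z_0\le1$ and $0\le D_n\le2\tilde Z_{n+1}$.

Since $\rho_b<1$, (18) gives $g_n^\star\to2r-1>0$. By (4), for large $n$ the minimum in (17) is attained by a style that is not a slowdown. If $D_n(y)>0$, that style is not $b$, and so
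$$\varepsilon r^y\le Y_{n+1}(y)\le2\rho_b^{n+1}r^{y/2}.$$
This forces $y\ge\theta n$ for large $n$. Hoeffding's inequality gives $\tilde Z_{n+1}(y)\le r^{y/4}+e^{-y^2/(8(n+1))}$ for all $y\ge1$. Consequently
$$\sum_yyD_n(y)\le Ce^{-\theta n}. \tag{19}$$

The hitting time theorem [9] states that the walk $P$ started at $y\ge1$ first hits $0$ at time $j$ with probability $\frac yjP^j(y,0)$. By symmetry,
$$Q^j(1,y)=\frac{y}{\alpha(j+1)}P^{j+1}(0,y).$$
Thus $Q^j(1,y)\le Cy(j+1)^{-3/2}$, and by (2), $j^{3/2}Q^j(1,y)$ converges along each class of $j$. Now write
$$\tilde Y_N(1)=Q^N\tilde Y_0(1)-\sum_{n<N}Q^{N-1-n}D_n(1).$$
Since $N/(N-n)\le n+1$, (19) and dominated convergence show that $N^{3/2}\tilde Y_N(1)$ converges along each class of $N$. The limits are positive, because $\tilde Y_N\ge\varepsilon Q^N\tilde Z_0$ by (18).

**(iii)(c).** Here (17) holds with all $\Gamma_a=0$. Let $P=K_b$ and $\varphi(y)=2\operatorname{sign}(y)(1-e^{-\lambda|y|})$. For small $\lambda$, we have $\varphi\le Y_0\le2\operatorname{sign}$ on $y\ge0$.

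The functions $Z_n=P^n\varphi$ are odd, so on $y\ge1$ they evolve by $\hat K_b$. There they decrease with $n$, because $\varphi$ is concave on $[0,\infty)$. Hence $\hat K_aZ_n\ge Z_{n+1}$ for the slowdowns of $b$. The same holds for losing styles by Lemma 2(b), since $\nabla Z_n$ is $\lambda$-flat and their reflected means are positive. Therefore
$$P^N\varphi(1)\le1-g_N^\star\le P^N(2\operatorname{sign})(1).$$
For odd $f$ we have $P^Nf(1)=P^N\nabla f(0)$. For both functions above, $\nabla f$ has total mass $4$, split equally between even and odd sites. By (2), both bounds are equivalent to $2/\sqrt{\pi w_bN}$. ∎

With two styles and a losing (O), Theorem 1 recovers the three limits of [1]. Two losing styles are both active exactly when $w_O\ne w_D$ and
$$\frac{\ell_O-\ell_D}{w_O-w_D}\quad\text{lies between}\quad\sqrt{\ell_O/w_O}\quad\text{and}\quad\sqrt{\ell_D/w_D},$$
endpoints included. Indeed, the first quantity is where $M_O$ and $M_D$ cross, and the other two are their minimizers. So case (i)(b) contains an open set of parameters. It includes the chess match of Section 1.1, where $\zeta=8/7$ and $\rho=223/224$.

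With a single fair style that has draws, $\kappa_N>0$ if and only if some style has $w_a>\alpha$ or $\ell_a<\alpha$. In that case $R_0\neq0$; otherwise the fair style stochastically dominates all the others.

Under the assumptions of Proposition 2, $I_c=0$, and (14) becomes
$$g_N^\star=\gamma\Big(1-\frac1{\sqrt{\pi\alpha N}}\Big)+o(N^{-1/2}).$$
For instance, the fair styles $(0.4,0.2,0.4)$ and $(0.1,0.8,0.1)$ give $\gamma=1/3$.

## 5. Conclusion

For every weak player with finitely many win–draw–loss styles, we have described the optimal gain one order beyond its limit. Even when the match is lost with probability tending to one, reacting to the score can change the order of the chance of escaping defeat.

Our estimates hold for fixed styles. Versions that are uniform near the boundaries between regimes would help to locate the best horizon. Multi-point scoring, proposed in [1], is not treated here.
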